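\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\inp}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Agg}{\mathtt{Agg}}
\newcommand{\Med}{\mathtt{Med}}
\newcommand{\Scan}{\mathtt{Scan}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Byzantine-Robust Optimization under Generalized Smoothness without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

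\begin{document}
\maketitle

\begin{abstract}
We study nonconvex distributed optimization with Byzantine workers and heterogeneous data. The local Lipschitz constant of the gradient may grow up to quadratically with the gradient norm, which includes $(L_0,L_1)$-smoothness, and the noise has only a $p$-th moment, $p\in(1,2]$. We propose \algname{Byz-ANSGD}, a normalized method that is not told the smoothness profile, the noise level, the tail index, the heterogeneity, or the robustness coefficient of the aggregator. Let $M$ be the batch size and $N$ the number of steps that one would choose with full knowledge of the problem. Down to the order of the Byzantine bias floor, our method returns an $\eps$-stationary point using $O((M+\mathrm{polylog})(N+\mathrm{polylog}))$ stochastic gradients per worker, in expectation and with high probability. The leading term thus loses no logarithmic factor to tuning or to confidence. We also determine when this is possible. If the initial gap is only known to lie in $[2^{-J},2^J]$ and $N$ is large, then $O(MN)$ gradients suffice once $M$ exceeds $J^2$ by logarithmic factors, and they do not suffice for any method when $M\ll J^2$.
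\end{abstract}

\section{Introduction}

A server that trains a model with many workers has to cope with Byzantine workers, whose messages are arbitrary, and with honest workers whose data differ. The standard remedy reduces the variance of the honest messages by momentum or batching and then applies a robust aggregation rule \cite{karimireddy2021,karimireddy2022,allouah2023}. Most of its theory is for objectives with Lipschitz gradients.

Bolatov, Horv\'ath, Tak\'a\v{c} and Gorbunov \cite{bolatov2026} extended this theory to $(L_0,L_1)$-smooth losses \cite{zhang2020clip}. For their normalized momentum method \algname{Byz-NSGDM}, run for $K$ steps, they prove
\begin{equation}\label{eq:old}
\min_{k\le K}\EE\|\nabla f(x^k)\|\le 4\kappa\zeta+O\left(\frac{\Delta/\gamma_0+(1+\kappa)(L_0+L_1^2\Delta^*)\gamma_0+(\kappa+G^{-1/2})\sigma}{K^{1/4}}\right)+O(K^{-1/2}).
\end{equation}
Here $\kappa$ is the robustness coefficient, $\zeta$ the heterogeneity, $\sigma^2$ the variance, $G$ the number of honest workers, $\Delta$ the initial gap, and $\Delta^*$ the difference between $\inf f$ and the average of the local infima. The stepsize factor must satisfy $\gamma_0\lesssim 1/(L_1\sqrt{1+\kappa})$, so the server has to know $L_1$ and $\kappa$. Adaptive stepsizes are the first direction for future work listed in \cite{bolatov2026}.

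Removing such knowledge is costly even on one machine. Untuned normalized momentum pays a factor exponential in $L_1$ \cite{hubler2024}. Normalized methods that do not know the tail index have guarantees with a suboptimal exponent \cite{hubler2025,liu2025}. Grid search avoids losses of this size, but it multiplies the cost by the size of the grid, a polylogarithmic factor \cite{attia2024,khaled2024}. We ask whether any loss is needed in the leading term.

\paragraph{Contributions.}
We introduce \algname{Byz-ANSGD} (Byzantine-Robust Audited Normalized SGD) and improve \eqref{eq:old} in three ways (Theorem~\ref{thm:main}). First, no problem constant is an input. Second, the assumptions are weaker: the smoothness may grow quadratically with the gradient norm, the variance may be infinite, and the local losses need not be bounded below. Third, the guarantee concerns the point that the method returns, it holds with high probability as well as in expectation, and its leading term is that of optimal tuning. In the setting of \eqref{eq:old} this term is
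\[
O\left(\left(\frac{L_0\Delta\,(\kappa^2+1/G)\,\sigma^2}{K}\right)^{1/4}\right),
\]
with no $L_1$, no $\Delta^*$ and no logarithm. The floor remains $O(\kappa\zeta)$, although with a much larger numerical constant than in \eqref{eq:old}. With the aggregator of Appendix~\ref{app:agg} it is $O(\sqrt\delta\,\zeta)$ for a Byzantine fraction $\delta\le1/3$, which is the optimal order. We know of no earlier untuned method with such a leading term under $(L_0,L_1)$-smoothness, even for a single worker.

We complement this with a lower bound for all gradient-only methods (Theorem~\ref{thm:lower}). It shows that tuning does have a multiplicative price when the noise is small. Together, the two theorems locate the noise level at which this price disappears, up to factors logarithmic in the budget.

\section{Assumptions and Problem Setup}\label{sec:setup}

\paragraph{Problem.}
The $n$ workers are split into a set $\cG$ of $G$ good workers and a set $\cB$ of $B\le\delta n$ Byzantine workers, where $\delta<1/2$. The server does not know the split. It looks for a point with a small gradient of
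\[
f(x):=\frac1G\sum_{i\in\cG}f_i(x),\qquad x\in\R^d,
\]
where each $f_i$ is continuously differentiable. Byzantine messages may depend on everything generated so far, including the current good messages and the past random choices of the server. Function values are not available. The cost $K$ of a method is the number of stochastic gradients computed by each good worker.

\paragraph{Assumptions.}
The constants below appear only in the analysis.

\begin{assumption}[Initial gap]\label{as:gap}
The starting point satisfies $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[$\ell$-smoothness \cite{li2023}]\label{as:smooth}
There is a nondecreasing $\ell:[0,\infty)\to(0,\infty)$, with $\ell(s)/s^2$ nonincreasing, such that for every $x$,
\[
\limsup_{y\to x}\frac{\|\nabla f(y)-\nabla f(x)\|}{\|y-x\|}\le\ell\big(\|\nabla f(x)\|\big).
\]
\end{assumption}

\begin{assumption}[Unbiased oracle with a $p$-th moment]\label{as:noise}
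Oracle calls use independent samples, and for some $p\in(1,2]$, all $i\in\cG$ and all $x$,
\[
\EE[\nabla f_{\xi_i}(x)]=\nabla f_i(x),\qquad \EE\|\nabla f_{\xi_i}(x)-\nabla f_i(x)\|^p\le\sigma^p .
\]
We write $q:=p/(p-1)\ge2$.
\end{assumption}

\begin{assumption}[Gradient heterogeneity]\label{as:het}
For every $x$, $\frac1G\sum_{i\in\cG}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.
\end{assumption}

\begin{definition}[Robust aggregator \cite{bolatov2026}]\label{def:agg}
A rule $\mathtt{ARAgg}$ is $(\delta,\kappa)$-robust if, for all $v_1,\dots,v_n\in\R^d$ and every set $\cG$ of $G\ge(1-\delta)n$ indices, with $\bar v:=\frac1G\sum_{i\in\cG}v_i$,
\[
\|\mathtt{ARAgg}(v_1,\dots,v_n)-\bar v\|\le\frac\kappa G\sum_{i\in\cG}\|v_i-\bar v\|.
\]
\end{definition}

The main example for Assumption~\ref{as:smooth} is $\ell(s)=L_0+L_1s+L_2s^2$. The setting of \cite{bolatov2026} is a special case. There $p=2$ and each $f_i$ is $(L_0,L_1)$-smooth, so the upper limit in Assumption~\ref{as:smooth} is at most $L_0+\frac{L_1}G\sum_{i\in\cG}\|\nabla f_i(x)\|$. One can therefore take $\ell(s)=L_0+L_1\zeta+L_1s$.

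Our bound involves $\ell$ only through $\ell(\eps)$, at accuracies $\eps\gtrsim\kappa\zeta$. If $\delta n\ge1$, then $\kappa>1/2$, so the term $L_1\zeta$ is absorbed by $L_1\eps$. To see that $\kappa>1/2$, let one input be a unit vector and let the others be zero. Declaring that input Byzantine forces the output $0$. Declaring all inputs good then gives $\frac1n\le\kappa\cdot\frac2n(1-\frac1n)$.

\section{Related Work}

Three lines of research meet in our result.

\paragraph{Byzantine-robust distributed optimization.}
For $L$-smooth problems with bounded variance, robust aggregation of momenta has leading complexity $O((\delta+1/n)L\Delta\sigma^2/\eps^4)$ and reaches the floor $O(\sqrt\delta\zeta)$ \cite{karimireddy2021,karimireddy2022,allouah2023}. This floor cannot be improved \cite{karimireddy2022}. Shi et al.\ \cite{shi2025} prove a matching complexity lower bound for a class of methods that see the workers through a robust aggregator, and Ruan, Wang and Liu \cite{ruan2026} give tight error bounds for robust SGD. Normalized momentum is analyzed in \cite{yang2024} for homogeneous data, in \cite{bolatov2026} under $(L_0,L_1)$-smoothness, and in \cite{malinovsky2026} for general norms. The best rates in this literature use parameters computed from the problem constants.

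\paragraph{Generalized smoothness and heavy tails.}
The $(L_0,L_1)$ condition is due to Zhang et al.\ \cite{zhang2020clip}. Li et al.\ \cite{li2023} introduced $\ell$-smoothness and analyzed SGD for subquadratic $\ell$. Tyurin \cite{tyurin2025} reaches quadratic growth with stepsizes computed from $\ell$, and treats light-tailed noise. For $L$-smooth objectives, $\Omega(L\Delta\sigma^2/\eps^4)$ gradients are necessary when $p=2$ \cite{arjevani2023}, and the optimal dependence on $\eps$ for general $p$ is $\eps^{-(q+2)}$ \cite{zhang2020heavy}. Normalized methods attain it when they are tuned, while their guarantees for unknown $p$ scale as $\eps^{-2q}$ \cite{hubler2025,liu2025}.

\paragraph{Optimization without tuning.}
The closest results are those of H\"ubler et al.\ \cite{hubler2024}, who treat $(L_0,L_1)$-smoothness at a cost exponential in $L_1$, and of Attia and Koren \cite{attia2024} and Khaled and Jin \cite{khaled2024}, who match tuned SGD on $L$-smooth problems up to logarithmic factors, given parameter ranges and light-tailed noise. In stochastic convex optimization, Carmon and Hinder show that adaptivity has a price in the leading term \cite{carmon2024}.

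Several ingredients of our method are borrowed. Restarting a run and reading from it the direction in which to move a parameter follows \cite{carmon2022}. Accepting a step according to its estimated decrease comes from stochastic line search \cite{paquette2020}, and enlarging the batch after a failed accuracy test comes from adaptive sampling \cite{byrd2012}. Function differences are estimated by gradients at random points of a segment in \cite{zhang2020nonsmooth,cutkosky2023}. The median routine is that of \cite{nemirovski1983,hsu2016}. What we add is a diagnosis that moves all parameters along one path of geometrically growing cost, and a scan that excludes unseen increases of $f$ without knowledge of $\ell$ or $\sigma$.

\section{New Method: \algname{Byz-ANSGD}}

The method takes a budget $K$ and two numbers $J\ge\lambda\ge\log_2K$, all three being powers of two. The number $\lambda$ sets the confidence, and $J$ sets the range of gaps that is covered. By default, both equal the smallest power of two that is at least $\log_2K$.

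For a finite list $X$ of points, $\nabla f(X)$ denotes the average of $\nabla f$ over $X$. A point is a list of length one. We use three routines.
\begin{itemize}
\item $\Agg(X,b)$, where $|X|$ divides $b$. Each good worker computes $b/|X|$ stochastic gradients at every point of $X$ and sends their overall average. The server applies $\mathtt{ARAgg}$. The cost is $b$.
\item $\Med(X,b)$. Call $\Agg(X,b)$ $4\lambda$ times. For each answer, find the smallest closed ball centered at it that contains more than half of the answers. Return an answer whose ball has the smallest radius. The cost is $4\lambda b$.
\item $\Scan(x,z,W)$. For each $P\in\{1,2,4,\dots,W\}$, call $\Med(\cdot,W/P)$ at the points $x+\frac jP(z-x)$, $1\le j\le P$, and let $y_P$ be a point whose answer has the largest norm. Return $\max_P\|\Med(y_P,W)\|$. For $W\le K/2$ the cost is at most $8\lambda^2W$.
\end{itemize}

\begin{algorithm}[H]
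\caption{\algname{Byz-ANSGD}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE starting point $x^0$, budget $K$, numbers $J\ge\lambda\ge\log_2K$
\STATE $\tau=J\lambda^2$, \ $Q=2^{10}\lambda\tau^2$, \ $S=K/(2^9J\lambda Q)$; \ if $S<Q$, return $x^0$
\STATE $\hat x=x^0$, \ $a=\|\Med(x^0,S)\|$, \ $m=T=Q$, \ $\eta=2^{-J}/Q$
\WHILE{$a>0$, \ $W:=K/(2^8\tau T)\ge1$, and one more pass fits in the budget}
\FOR{$t=0,\dots,T-1$}
\STATE $g^t=\Agg(x^t,m)$, \ $s_t=\max\{\|g^t\|,a/4\}$, \ $z^t=x^t-\eta g^t/s_t^2$
\STATE Draw a list $X^t$ of $Q$ independent uniform points of $[x^t,z^t]$; \ $h^t=\Agg(X^t,m)$
\STATE \emph{Accept} ($x^{t+1}=z^t$) if $\Scan(x^t,z^t,W)\le\tau s_t$ and $\inp{h^t}{x^t-z^t}\ge\eta/2$; otherwise \emph{reject} ($x^{t+1}=x^t$)
\ENDFOR
\STATE \emph{Audit}: draw $t_1,\dots,t_Q$ independently and uniformly from $\{0,\dots,T-1\}$
\STATE $\hat g^j=\Med(x^{t_j},S)$ and $\hat h^j=\Med(X^{t_j},S)$ for $j=1,\dots,Q$
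\STATE $\hat Z=\frac1Q\sum_{j=1}^Q\min\big\{\tau,\ (\|g^{t_j}-\hat g^j\|+\|h^{t_j}-\hat h^j\|)/a\big\}$
\IF{$\|\hat g^j\|\le a/2$ for some $j$}
\STATE $\hat x\leftarrow x^{t_j}$, \ $a\leftarrow\|\hat g^j\|$ \hfill(record move)
\ELSIF{$\hat Z>2^{-8}$}
\STATE $m\leftarrow2m$ \hfill(noise move)
\ELSIF{fewer than $T/2$ steps were accepted}
\STATE $\eta\leftarrow\eta/2$, \ $T\leftarrow2T$ \hfill(curvature move)
\ELSE
\STATE $\eta\leftarrow2\eta$ if $T=Q$; \ otherwise $T\leftarrow2T$ \hfill(gap move)
\ENDIF
\ENDWHILE
\STATE Return $\hat x$
\end{algorithmic}
\end{algorithm}

We call one pass through the while loop a \emph{trial}. Every trial starts from $x^0$, and its cost is determined by the state $(a,m,\eta,T)$. Line~5 divides by the squared norm, as in Polyak's stepsize. Each step then aims at the same decrease $\eta$ of the objective, whatever the size of the gradient. This is why a single number can stand in for the whole profile $\ell$. The product $\eta T$ is a guess for the gap, and $a$ estimates the gradient norm at the best point found so far.

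A trial that finds no better point has one of three defects: the batch is too small, the step is too large, or the guess for the gap is too small. The audit identifies a defect that is really present. Once $T>Q$, each of the three repairs doubles $mT$, so the costs of the trials form a geometric series.

\section{Convergence Analysis}

We state the upper bound first and the lower bound second. All proofs are in the appendices.

\begin{theorem}[Convergence of \algname{Byz-ANSGD}]\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let Assumptions~\ref{as:gap}--\ref{as:het} hold with $2^{-J}\le\Delta\le2^J$, and let the aggregator be $(\delta,\kappa)$-robust. Take any $\eps>0$ with $\eps\ge C_1\kappa\zeta$ and $\eps\ge2^{-\lambda}\|\nabla f(x^0)\|$, and set
\[
\sigma_\kappa:=(\kappa+G^{-1/q})\,\sigma,\qquad M:=\left(\frac{C_1\sigma_\kappa}{\eps}\right)^{q},\qquad N:=\frac{\Delta\,\ell(\eps)}{\eps^2}.
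\]
If
\begin{equation}\label{eq:budget}
K\ge C_2\,(M+J^2\lambda^6)\,(N+J^3\lambda^6),
\end{equation}
then the output of Algorithm~\ref{alg:main} satisfies
\[
\PP\big(\|\nabla f(\hat x)\|>\eps\big)\le2^{-\lambda}\qquad\text{and}\qquad\EE\|\nabla f(\hat x)\|\le\eps .
\]
\end{theorem}

\begin{remark}[Inputs]
The accuracy $\eps$ is not an input. The budget can be removed too: run the method with $K=2,4,8,\dots$ and default $J,\lambda$, and keep the latest output. This costs a factor of at most four. The geometric median is a robust aggregator that does not use $\delta$, so with it the method needs only $x^0$.
\end{remark}

\begin{corollary}\label{cor:rate}
Let $\ell(s)=L_0+L_1s+L_2s^2$, and let $J=\lambda$ have their default value. If $K\ge\max\{\Delta,1/\Delta\}$ and $K\ge8C_2\lambda^8(L_2\Delta+\lambda^9)$, then
\[
\EE\|\nabla f(\hat x)\|=O\Bigg(\kappa\zeta+\sum_{j=0}^2\left(\frac{L_j\Delta\sigma_\kappa^q}{K}\right)^{\frac1{q+2-j}}\Bigg)
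+\widetilde O\Bigg(\frac{\sigma_\kappa}{K^{1/q}}+\sqrt{\frac{L_0\Delta}{K}}+\frac{L_1\Delta+\|\nabla f(x^0)\|}{K}\Bigg).
\]
Here $O$ hides an absolute constant and $\widetilde O$ also hides a power of $\log K$. The same bound holds for $\|\nabla f(\hat x)\|$ with probability at least $1-1/K$.
\end{corollary}

For $p=2$, the coefficient of $K^{-1/4}$ is the geometric mean of $\sqrt{L_0\Delta}$ and $\sigma_\kappa$. In \eqref{eq:old}, even the best permitted $\gamma_0$ gives a coefficient of order at least $\sqrt{L_0\Delta}+\sigma_\kappa+L_1\sqrt{\Delta(\Delta+\Delta^*)}$.

The term $MN$ matches lower bounds that hold already for constant $\ell$ and known parameters. Without Byzantine workers, averaging has $\kappa=0$. Then $MN$ is optimal for $p=2$ \cite{arjevani2023}, and its exponent is optimal for every $p$ \cite{zhang2020heavy}. For $\delta\le1/3$, the aggregator of Proposition~\ref{prop:agg} gives the floor $O(\sqrt\delta\zeta)$ and, for an absolute constant $C$,
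\[
MN\le\Big(\delta+\frac1n\Big)\Big(\frac{C\sigma}{\eps}\Big)^q\,\frac{\Delta\,\ell(\eps)}{\eps^2}.
\]
For $p=2$, this is the order of the lower bound of \cite{shi2025} for aggregator-based methods. We do not claim that the dependence on $\delta$ is optimal outside that class.

The next result shows that the factor $J^2$ in \eqref{eq:budget} cannot be reduced.

\begin{theorem}[Price of tuning]\label{thm:lower}
Consider one good worker, $d=1$, $p=2$ and $x^0=0$. Fix $\eps>0$, $\sigma\ge0$, $J\ge1$ and $N\ge512$, all known to the method. Consider all instances with $|f'(0)|=2\eps$ that satisfy Assumptions~\ref{as:gap}--\ref{as:noise} for some $\Delta\in[2^{-J},2^J]$ and some $\ell$ with $\Delta\ell(\eps)/\eps^2=N$. Suppose a randomized method makes $K$ oracle calls and, on each such instance, returns $\hat x$ with $|f'(\hat x)|\le\eps$ with probability greater than $1/2$. Then
\[
K>\frac{JN}{1000}\max\Big\{1,\frac\sigma\eps\Big\}.
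\]
If success is required only for exact gradients and $\ell(s)=L_0+L_1s$, then still $K+1>JN/(70\ln N)$.
\end{theorem}

In this setting $M$ is of order $\sigma^2/\eps^2$, so every method needs $\Omega(J/\sqrt M)$ times the cost $MN$. By Theorem~\ref{thm:main}, the overhead is a constant once $M\ge J^2\lambda^6$ and $N\ge J^3\lambda^6$. For large $N$, the threshold is therefore $M\approx J^2$, up to powers of $\log K$.

\paragraph{Proof roadmap.} The proof of Theorem~\ref{thm:main} has three parts.
\begin{enumerate}
\item \textbf{No unseen increase (Lemmas~\ref{lem:scan} and~\ref{lem:descent}).} The objective could climb a thin, high wall between two queried points. Since the guess $\eta T$ approaches the gap from below, one of the grids of $\Scan$ is always fine enough and accurate enough to see such a wall. Accepted steps therefore decrease $f$, up to a bounded estimation error.
\item \textbf{Every move is justified (Lemma~\ref{lem:moves}).} Until $a\lesssim\eps$, no parameter passes its correct value by more than a constant factor. The estimates $g^t,h^t$ need to be accurate only on average over a trial, so their batch size carries no logarithm.
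\item \textbf{Summing the costs (Appendix~\ref{app:main}).} The products $mT$ grow geometrically. High confidence is bought only where it is cheap: the scans are coarse, and the audits are rare.
\end{enumerate}

\section{Conclusion}

Byzantine-robust optimization under generalized smoothness needs no knowledge of the problem constants to reach the leading term of optimal tuning. This holds for smoothness growing up to quadratically and for noise with an unknown tail index. When the noise is small, tuning has a multiplicative price for every gradient-only method.

The result is theoretical. Our method is more involved than \algname{Byz-NSGDM}, its numerical constants are large, and we have not tested it experimentally. It remains open to bring the constant in the floor down to that of \eqref{eq:old}, to find the right powers of $\lambda$ in \eqref{eq:budget}, and to decide whether a term like $J^3$ is needed in its second factor.

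\begin{thebibliography}{99}\small
\bibitem{allouah2023} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{attia2024} A.~Attia, T.~Koren. How free is parameter-free stochastic optimization? \emph{ICML}, 2024.
\bibitem{bolatov2026} A.~Bolatov, S.~Horv\'ath, M.~Tak\'a\v{c}, E.~Gorbunov. Byzantine-robust optimization under $(L_0,L_1)$-smoothness. \emph{CPAL}, 2026. arXiv:2603.12512.
\bibitem{byrd2012} R.~Byrd, G.~Chin, J.~Nocedal, Y.~Wu. Sample size selection in optimization methods for machine learning. \emph{Mathematical Programming}, 134, 2012.
\bibitem{carmon2022} Y.~Carmon, O.~Hinder. Making SGD parameter-free. \emph{COLT}, 2022.
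\bibitem{carmon2024} Y.~Carmon, O.~Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem{chewi2023} S.~Chewi, S.~Bubeck, A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{ALT}, 2023.
\bibitem{cutkosky2023} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{gupta2020} N.~Gupta, S.~Liu, N.~Vaidya. Byzantine fault-tolerant distributed machine learning using stochastic gradient descent (SGD) and norm-based comparative gradient elimination (CGE). arXiv:2008.04699, 2020.
\bibitem{hsu2016} D.~Hsu, S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem{hubler2025} F.~H\"ubler, I.~Fatkhullin, N.~He. From gradient clipping to normalization for heavy tailed SGD. \emph{AISTATS}, 2025.
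\bibitem{hubler2024} F.~H\"ubler, J.~Yang, X.~Li, N.~He. Parameter-agnostic optimization under relaxed smoothness. \emph{AISTATS}, 2024.
\bibitem{karimireddy2021} S.~P.~Karimireddy, L.~He, M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem{karimireddy2022} S.~P.~Karimireddy, L.~He, M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem{khaled2024} A.~Khaled, C.~Jin. Tuning-free stochastic optimization. \emph{ICML}, 2024.
\bibitem{li2023} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. \emph{NeurIPS}, 2023.
\bibitem{liu2025} Z.~Liu, Z.~Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. \emph{ICLR}, 2025.
\bibitem{malinovsky2026} G.~Malinovsky, Y.~Demidovich, P.~Richt\'arik. Byzantine-robust Muon: Resilient momentum orthogonalization for distributed learning. arXiv:2611.13137, 2026.
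\bibitem{nemirovski1983} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{paquette2020} C.~Paquette, K.~Scheinberg. A stochastic line search method with expected complexity analysis. \emph{SIAM Journal on Optimization}, 30, 2020.
\bibitem{ruan2026} B.~Ruan, X.~Wang, Y.-F.~Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
\bibitem{shi2025} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
\bibitem{tyurin2025} A.~Tyurin. Toward a unified theory of gradient descent under generalized smoothness. \emph{ICML}, 2025.
\bibitem{yang2024} Y.-R.~Yang, C.-W.~Shi, W.-J.~Li. On the effect of batch size in Byzantine-robust distributed learning. \emph{ICLR}, 2024.
\bibitem{zhang2020clip} J.~Zhang, T.~He, S.~Sra, A.~Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. \emph{ICLR}, 2020.
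\bibitem{zhang2020heavy} J.~Zhang, S.~P.~Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, S.~Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.
\bibitem{zhang2020nonsmooth} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

In this appendix and the next, the hypotheses of Theorem~\ref{thm:main} hold with $C_1=2^{20}$ and $C_2=2^{52}$. We have not tried to optimize these values. Set
\[
\nu:=2^{-11}\eps,\qquad M_*:=M+\lambda Q,\qquad N_*:=2^{27}N+J\lambda Q,\qquad \eta_*:=\frac{\Delta}{N_*},
\]
and
\[
\err(b):=\nu\max\big\{1,\sqrt{M_*/b}\big\}.
\]
Since $\lambda Q=2^{10}J^2\lambda^6$, condition \eqref{eq:budget} gives the first inequality below, and the others follow from it:
\begin{equation}\label{eq:facts}
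K\ge2^{15}M_*N_*,\qquad J\ge\lambda\ge32,\qquad \tau\ge2^{15},\qquad S\ge M_*\ge Q\ge\tau^2 .
\end{equation}
In particular, $\err(S)=\nu$.

\begin{lemma}[Safe radius]\label{lem:radius}
If $s\ge\nu$, $\|\nabla f(x)\|\le s$ and $\|y-x\|\le\eta_*/s$, then $\|\nabla f(y)-\nabla f(x)\|\le s/8$.
\end{lemma}

\begin{proof}
The two monotonicity properties of $\ell$ give
\[
\ell(2s)\le4s^2\,\frac{\ell(\nu)}{\nu^2}\le2^{24}s^2\,\frac{\ell(\eps)}{\eps^2}=\frac{2^{24}s^2N}{\Delta}\le\frac{s^2}{8\eta_*}.
\]
Let $y'$ be the first point of $[x,y]$ at which the gradient norm equals $2s$, or $y'=y$ if there is none. By Assumption~\ref{as:smooth} and the mean value inequality for Dini derivatives, $\nabla f$ is $\ell(2s)$-Lipschitz on $[x,y']$. Hence $\|\nabla f(y')-\nabla f(x)\|\le s/8$. Then $\|\nabla f(y')\|<2s$, so $y'=y$.
\end{proof}

\begin{lemma}[Estimation error]\label{lem:est}
Conditionally on everything that precedes the call, and for every $u\ge1$,
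\[
\EE\|\Agg(X,b)-\nabla f(X)\|\le\frac{\err(b)}{48},\qquad
\PP\big(\|\Med(X,b)-\nabla f(X)\|>u\,\err(b)\big)\le2^{-4\lambda}u^{-2\lambda}.
\]
\end{lemma}

\begin{proof}
Write the message of a good worker as $v_i=\nabla f(X)+u_i+e_i$, where $u_i:=\nabla f_i(X)-\nabla f(X)$ and $e_i$ is the averaged noise. The $u_i$ sum to zero, and $\frac1G\sum_{i\in\cG}\|u_i\|^2\le\zeta^2$ by convexity.

The von Bahr--Esseen inequality states that $\EE\|\sum_jY_j\|^p\le2\sum_j\EE\|Y_j\|^p$ for independent centered random vectors in Euclidean space and $p\in[1,2]$ (see \cite{hubler2025} for the vector form). With $\bar e:=\frac1G\sum_{i\in\cG}e_i$, it gives
\begin{equation}\label{eq:vbe}
(\EE\|e_i\|^p)^{1/p}\le2\sigma b^{-1/q},\qquad(\EE\|\bar e\|^p)^{1/p}\le2\sigma(Gb)^{-1/q}.
\end{equation}
We have $\bar v=\nabla f(X)+\bar e$ and $v_i-\bar v=u_i+e_i-\bar e$. So Definition~\ref{def:agg} yields
\begin{equation}\label{eq:aggerr}
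\EE\|\Agg(X,b)-\nabla f(X)\|\le\kappa\zeta+4\sigma_\kappa b^{-1/q}.
\end{equation}
The right side is at most $\frac{\nu}{512}+\frac{\nu}{128}(M/b)^{1/q}$. Since $q\ge2$, this is at most $\err(b)/48$.

For the second claim, let $r:=u\,\err(b)/3$. Call an answer close if it is within $r$ of $\nabla f(X)$. By Markov's inequality, each answer fails to be close with conditional probability at most $1/(16u)$. So at least $2\lambda$ of the $4\lambda$ answers fail with probability at most $2^{4\lambda}(16u)^{-2\lambda}=2^{-4\lambda}u^{-2\lambda}$. Otherwise more than half of the answers are close, and the ball of any close answer has radius at most $2r$. The ball of the returned answer then also has radius at most $2r$, and it contains a close answer. The error is thus at most $3r$.
\end{proof}

For a trial with state $(a,m,\eta,T)$, define the truncated errors and their averages by
\[
Z_t:=\min\Big\{\tau,\ \frac{\|g^t-\nabla f(x^t)\|+\|h^t-\nabla f(X^t)\|}{a}\Big\},\qquad
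\bar Z:=\frac1T\sum_{t=0}^{T-1}Z_t,\qquad \tilde Z:=\frac1Q\sum_{j=1}^QZ_{t_j}.
\]

\begin{lemma}[Good event]\label{lem:event}
With probability at least $1-2^{-2\lambda}$, the following statements hold throughout the run.
\begin{enumerate}
\item[(a)] Every call $\Med(X,b)$ has error at most $\err(b)$.
\item[(b)] In every step with $\|\nabla f\|\le3\tau s_t$ on $[x^t,z^t]$, we have $f(x^t)-f(z^t)\ge\inp{\nabla f(X^t)}{x^t-z^t}-\eta/4$.
\item[(c)] In every trial, $\bar Z\le\frac{\err(m)}{12a}+2^{-20}$, \ $\tilde Z\le2\bar Z+2^{-20}$, and $\bar Z\le2\tilde Z+2^{-20}$.
\item[(d)] If a trial has at least $T/4$ rejected steps with $Z_t\le1/16$, then one of them is audited.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $K\le2^\lambda$ calls, steps and trials. We show that each single statement fails with conditional probability at most $2^{-4\lambda}$. The union bound then gives $6K2^{-4\lambda}\le2^{-2\lambda}$. Note that $e^{-3\lambda}\le2^{-4\lambda}$.

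Part (a) is Lemma~\ref{lem:est} with $u=1$.

For (b), the hypothesis is decided before $X^t$ is drawn, and $\|x^t-z^t\|\le\eta/s_t$. For a uniform point $y$ of the segment, $\inp{\nabla f(y)}{x^t-z^t}$ has mean $f(x^t)-f(z^t)$ and lies in $[-3\tau\eta,3\tau\eta]$. Hoeffding's inequality bounds the failure probability by $\exp(-Q/(288\tau^2))\le e^{-3\lambda}$.

For (c), let $Y_j\in[0,\tau]$ be an adapted sequence with conditional means $\mu_j$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp(\sum_j(Y_j-2\mu_j)/\tau)$ and $\exp(\sum_j(\mu_j/2-Y_j)/\tau)$ have mean at most one. So each of the inequalities
\[
\sum_jY_j\le2\sum_j\mu_j+3\lambda\tau,\qquad \sum_j\mu_j\le2\sum_jY_j+6\lambda\tau
\]
fails with probability at most $e^{-3\lambda}$. Apply the first to $(Z_t)$, whose conditional means are at most $\err(m)/(24a)$ by Lemma~\ref{lem:est}. Apply both to $(Z_{t_j})$, whose means equal $\bar Z$ given the $T$ steps. It remains to note that $T\ge Q$ and $6\lambda\tau/Q\le2^{-20}$.

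Part (d) fails with probability at most $(3/4)^Q\le2^{-4\lambda}$.
\end{proof}

The remaining lemmas are deterministic statements on the event of Lemma~\ref{lem:event}. Put $M(a):=M_*(2^{10}\nu/a)^2$. Call a state, and a trial run from it, \emph{admissible} if $a\ge2^{10}\nu$ and
\begin{equation}\label{eq:inv}
m\le\max\{Q,2M(a)\},\qquad \eta T\le32\Delta,\qquad \big(T=Q\ \text{ or }\ \eta\ge\eta_*/4\big).
\end{equation}
By \eqref{eq:facts}, an admissible trial satisfies
\begin{equation}\label{eq:adm}
m\le2M_*,\qquad T\le128N_*,\qquad W\ge M_*/\tau\ge1,\qquad s_t\ge2^8\nu .
\end{equation}

\begin{lemma}[Scan]\label{lem:scan}
In a step of an admissible trial, let $\Gamma$ be the maximum of $\|\nabla f\|$ on $[x^t,z^t]$, and let $V$ be the value returned by $\Scan$. Then $V\le\Gamma+\tau\nu$. Moreover, $V\le\tau s_t$ implies $\Gamma\le3\tau s_t$.
\end{lemma}

\begin{proof}
Let $b$ be the power of two in $[M_*/\tau^2,2M_*/\tau^2)$. By \eqref{eq:facts} and \eqref{eq:adm}, $1\le b\le W$. Every call of $\Med$ with batch size at least $b$ has error at most $\tau\nu$. This proves the first claim.

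For the second claim, consider the grid with $P=W/b$ points. By \eqref{eq:facts},
\[
P\ge\frac{K\tau}{2^9TM_*}\ge\frac{64\,\tau N_*}{T}.
\]
Since $\eta T\le32\Delta$, each point of the segment has a grid point within distance
\[
\frac{\eta}{s_tP}\le\frac{\eta T}{64\,\tau s_tN_*}\le\frac{\eta_*}{2\tau s_t}.
\]
If $V\le\tau s_t$, then $\|\nabla f(y_P)\|\le\tau s_t+\tau\nu$. The point $y_P$ had the largest estimated norm on its grid. So every grid point has gradient norm at most $\tau s_t+3\tau\nu\le2\tau s_t$. Lemma~\ref{lem:radius} with $s=2\tau s_t$ now gives $\Gamma\le\frac94\tau s_t$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Every accepted step of an admissible trial satisfies $f(x^t)-f(x^{t+1})\ge\eta\,(1/4-4Z_t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scan}, $\|\nabla f\|\le3\tau s_t$ on the segment, whose length is at most $\eta/s_t$. Hence $f(x^t)-f(z^t)\ge-3\tau\eta$, which settles the case $Z_t=\tau$. If $Z_t<\tau$, then $\|h^t-\nabla f(X^t)\|\le aZ_t\le4s_tZ_t$. Lemma~\ref{lem:event}(b) and the acceptance rule give
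\[
f(x^t)-f(z^t)\ge\inp{h^t}{x^t-z^t}-4\eta Z_t-\frac\eta4\ge\frac\eta4-4\eta Z_t .\qedhere
\]
\end{proof}

\begin{lemma}[Every move is justified]\label{lem:moves}
After an admissible trial, either $a<2^{10}\nu$ or the new state is admissible.
\end{lemma}

\begin{proof}
A record move increases $M(a)$ and leaves $m,\eta,T$ unchanged, so the claim holds for it. For the other moves we use that the audit estimates have error at most $\nu$, so that
\[
|\hat Z-\tilde Z|\le2\nu/a\le2^{-9}.
\]

\textbf{Noise move.} Suppose that $m\ge M(a)$. Then $\err(m)\le2^{-10}a$, so Lemma~\ref{lem:event}(c) gives $\bar Z\le2^{-13}$ and $\hat Z\le2^{-12}+2^{-20}+2^{-9}<2^{-8}$. A noise move therefore requires $m<M(a)$, and doubling $m$ preserves \eqref{eq:inv}.

In the two remaining cases $\hat Z\le2^{-8}$. Lemma~\ref{lem:event}(c) then gives
\begin{equation}\label{eq:smallZ}
\bar Z\le2(2^{-8}+2^{-9})+2^{-20}\le\tfrac1{64}.
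\end{equation}

\textbf{Curvature move.} More than $T/2$ steps were rejected. By \eqref{eq:smallZ}, at most $T/4$ steps have $Z_t>1/16$. So by Lemma~\ref{lem:event}(d), some audited step $t=t_j$ was rejected and satisfies
\[
\|g^t-\nabla f(x^t)\|+\|h^t-\nabla f(X^t)\|\le a/16\le s_t/4 .
\]
No record move was made, so $\|\hat g^j\|>a/2$. Hence $\|g^t\|\ge a/2-\nu-a/16\ge a/4$. It follows that $s_t=\|g^t\|$ and $\|\nabla f(x^t)\|\le\frac54s_t$.

Suppose that $\eta\le\eta_*/2$. Lemma~\ref{lem:radius} with $s=2s_t$ shows that $\|\nabla f(y)-\nabla f(x^t)\|\le s_t/4$ for all $y\in[x^t,z^t]$. Then $\|h^t-g^t\|\le s_t/2$, and so
\[
\inp{h^t}{x^t-z^t}=\eta\,\frac{\inp{h^t}{g^t}}{\|g^t\|^2}\ge\frac\eta2 .
\]
Also, by Lemma~\ref{lem:scan}, the scan returns at most $\frac32s_t+\tau\nu\le\tau s_t$. The step would have been accepted, which is a contradiction. Thus $\eta>\eta_*/2$, and the new $\eta$ exceeds $\eta_*/4$. The product $\eta T$ is unchanged.

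\textbf{Gap move.} At least $T/2$ steps were accepted, and rejected steps do not change $f$. By Lemma~\ref{lem:descent} and \eqref{eq:smallZ},
\[
\Delta\ge f(x^0)-f(x^T)\ge\eta T\Big(\frac18-4\bar Z\Big)\ge\frac{\eta T}{16}.
\]
So $\eta T\le32\Delta$ after the doubling. The last condition of \eqref{eq:inv} is preserved, because the move keeps $T$ when $T=Q$ and keeps $\eta$ otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We work on the event of Lemma~\ref{lem:event} until the last step. The initial state satisfies \eqref{eq:inv}, because $m=T=Q$ and $\eta T=2^{-J}\le\Delta$. By Lemma~\ref{lem:moves}, every state reached with $a\ge2^{10}\nu$ is admissible. We show that the trials of all these states together fit in the budget, counting the last such state whether or not its trial is run.

\textbf{Number of trials.} Consider the moves made from admissible states.
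\begin{itemize}
\item Initially $a\le\|\nabla f(x^0)\|+\nu\le2^{\lambda+12}\nu$, so there are at most $\lambda+3$ record moves.
\item By \eqref{eq:adm}, $m$ and $T$ stay below $K\le2^\lambda$, so each is doubled at most $\lambda$ times.
\item The product $\eta T$ never decreases and stays in $[2^{-J},2^{J+5}]$, so $\eta$ is doubled at most $2J+5$ times. This happens only while $T=Q$.
\end{itemize}
Hence at most $8J$ admissible states are reached, and at most $4\lambda$ of them have $T>Q$.

\textbf{Cost of scans and audits.} In one trial, the scans cost at most $8\lambda^2WT=K/(32J)$ and the audit costs $8\lambda QS=K/(64J)$. Line~2 costs $4\lambda S\le K/8$. The total is at most $K/4+K/8+K/8=K/2$.

\textbf{Cost of the steps.} The estimates $g^t,h^t$ cost $2mT$ per trial. We split the admissible trials into three groups and use \eqref{eq:adm}.
\begin{itemize}
\item The trials with $T=Q$ cost at most $8J\cdot4M_*Q\le M_*N_*$.
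\item The trials with $T>Q$ and $m=Q$ cost at most $4\lambda\cdot256\,QN_*\le2^{10}M_*N_*$.
\item In the trials with $T>Q$ and $m>Q$, we have $2mT\le2^9M(a)N_*$, and every move other than a record move doubles $mT$. So the trials of this group that share a value of $a$ cost at most $2^{10}M(a)N_*$. Successive values of $a$ decrease by a factor of at least two, and all are at least $2^{10}\nu$. The corresponding $M(a)$ therefore sum to at most $\frac43M_*$.
\end{itemize}
The total is at most $2^{12}M_*N_*\le K/2$.

Since admissible states also have $W\ge1$, the loop cannot stop in an admissible state. So $a<2^{10}\nu$ when it stops. At all times, $a$ is the norm of an answer $\Med(\hat x,S)$. Therefore $\|\nabla f(\hat x)\|\le(2^{10}+1)\nu\le\eps$, which proves the bound in probability.

\textbf{Expectation.} Let $E$ be the largest error of a call of $\Med$ with batch size $S$. Since $a$ never increases, $\|\nabla f(\hat x)\|\le\|\nabla f(x^0)\|+2E$ for every outcome. By Lemma~\ref{lem:est},
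\[
\EE(E-\nu)_+\le K\nu\int_1^\infty2^{-4\lambda}u^{-2\lambda}\,du\le\nu .
\]
Splitting according to the event of Lemma~\ref{lem:event}, we obtain
\[
\EE\|\nabla f(\hat x)\|\le(2^{10}+1)\nu+2^{-2\lambda}\big(2^\lambda\eps+2\nu\big)+2\nu\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $2^J\ge K\ge\max\{\Delta,1/\Delta\}$ and $2^{-\lambda}\le1/K$. Expanding $(M+\lambda^8)(N+\lambda^9)$ gives eight terms: $ML_j\Delta\eps^{j-2}$ and $\lambda^8L_j\Delta\eps^{j-2}$ for $j=0,1,2$, together with $\lambda^9M$ and $\lambda^{17}$. It suffices that each is at most $K/(8C_2)$. For $\lambda^8L_2\Delta$ and $\lambda^{17}$ this is assumed. Solving the other six inequalities for $\eps$, and adding $C_1\kappa\zeta+\|\nabla f(x^0)\|/K$, gives the stated bound. The constant does not depend on $q$, because $q+2-j\ge q\ge2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

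Lower bounds for derivative-only methods in dimension one are commonly obtained by hiding the places where the function rises; see \cite{chewi2023}. Here we also hide the scale.

\begin{proof}
\textbf{Instances.} Draw $\ln\Delta$ uniformly from $[-J\ln2,J\ln2]$, and put $c_i:=2^i\Delta/(2\eps)$ for $i\ge0$. Define $f$ by
\[
f(0)=0,\qquad f'=-2\eps+\psi,\qquad \psi=\sum_{i\ge0}\psi_i .
\]
Each bump $\psi_i\ge0$ will be continuous, symmetric about $c_i$, and of integral at least $8\eps c_i$. It will be supported in $\{|x-c_i|\le\omega_ic_i\}$, where $\omega_i\le1/4$ does not depend on $\Delta$. The supports are then disjoint. For $x\le c_0$ we have $f(x)\ge-2\eps c_0=-\Delta$. For $x\in[c_i,c_{i+1}]$ we have $f(x)\ge-2\eps c_{i+1}+4\eps c_i=0$. So Assumption~\ref{as:gap} holds. Outside the supports, $|f'|=2\eps$.

Fix a point $x>0$ and let $u:=x/c_i-1$. The point lies in the $i$-th support only if $|u|\le\omega_i$. On that range, the density of $u$ is at most
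\begin{equation}\label{eq:density}
\frac{1}{(1+u)\,2J\ln2}\le\frac{2}{3J\ln2}.
\end{equation}
Points $x\le0$ lie in no support.

\textbf{First claim.} Let $r:=32c_0/N$ and $\omega_i:=r/c_i$, so that $\sum_i\omega_i=64/N$. Take
\[
\psi_i(x):=\eps\Big(\frac{r}{|x-c_i|+\beta_i}-\frac{r}{r+\beta_i}\Big)_+,\qquad\beta_i:=r\,e^{-1-4/\omega_i}.
\]
Its integral is at least $2\eps r(\ln(r/\beta_i)-1)=8\eps c_i$. The one-sided derivatives of $f'$ are bounded in absolute value by $(\psi+\eps)^2/(\eps r)$, and $\psi\le|f'|+2\eps$. So Assumption~\ref{as:smooth} holds with $\ell(s)=(s+3\eps)^2/(\eps r)$, and $\Delta\ell(\eps)/\eps^2=32c_0/r=N$.

Let $\pi(x):=\min\{1,\psi(x)^2/\sigma^2\}$, read as the indicator of $\psi(x)>0$ if $\sigma=0$. The oracle returns $-2\eps+\psi(x)/\pi(x)$ with probability $\pi(x)$, and $-2\eps$ otherwise. It is unbiased and has variance at most $\sigma^2$. On the $i$-th support, $\psi(x)\le\eps\omega_i/|u|$, and
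\[
\int_{-\omega_i}^{\omega_i}\min\Big\{1,\frac{\eps^2\omega_i^2}{\sigma^2u^2}\Big\}\,du\le4\omega_i\min\Big\{1,\frac\eps\sigma\Big\}.
\]
By \eqref{eq:density}, every fixed $x$ therefore satisfies
\[
\EE\,\pi(x)\le\frac{247}{JN}\min\Big\{1,\frac\eps\sigma\Big\},\qquad\PP\big(\psi(x)>0\big)\le\frac{124}{JN}\le\frac14 .
\]

Now run the method with all answers equal to $-2\eps$. The queries and the output of this run are independent of $\Delta$. The true run, with the same internal randomness, agrees with it until the oracle first gives another answer. So the true run succeeds only if one of these $K$ queries receives another answer, or this output lies in a support. Averaged over $\Delta$, the success probability is at most
\[
\frac{247K}{JN}\min\Big\{1,\frac\eps\sigma\Big\}+\frac14 .
\]
This must exceed $1/2$, which proves the first claim.

\textbf{Second claim.} Let $r:=8c_0/N$ and $\omega_i:=8\ln(2^iN)/(2^iN)\le1/4$. Take
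\[
\psi_i(x):=\eps\big(2^iNe^{-|x-c_i|/r}-1\big)_+ .
\]
Its support has half-width $r\ln(2^iN)=\omega_ic_i$, and its integral is $2\eps r(2^iN-1-\ln(2^iN))\ge\eps r2^iN=8\eps c_i$. The one-sided derivatives of $f'$ are bounded in absolute value by $(\psi+\eps)/r$. So we can take $\ell(s)=(s+3\eps)/r$, and again $\Delta\ell(\eps)/\eps^2=N$.

Here $\sum_i\omega_i=16\ln(2N)/N\le18\ln N/N$. By \eqref{eq:density}, a fixed point lies in a support with probability at most $35\ln N/(JN)$. With exact gradients, the same coupling bounds the average success probability by $35(K+1)\ln N/(JN)$. The claim follows.
\end{proof}

\section{A Byzantine-Robust Aggregator for All Tail Indices}\label{app:agg}

As noted in Section~\ref{sec:setup}, Definition~\ref{def:agg} forces $\kappa>1/2$, so it cannot express a gain from a small $\delta$. Our proof uses the aggregator only through \eqref{eq:aggerr}, and the following rule satisfies a better version of that inequality.

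Compute a geometric median $c$ of $v_1,\dots,v_n$. Replace the $\lfloor\delta n\rfloor$ inputs farthest from $c$ by $c$, and return the average $v$ of the resulting $n$ vectors. This is a centered form of comparative gradient elimination \cite{gupta2020}. It uses $\delta$, but not $p$, $\sigma$ or $\zeta$.

\begin{proposition}\label{prop:agg}
Let $\delta\le1/3$. With this rule, Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} hold with $\kappa\zeta$ replaced by $14\sqrt\delta\,\zeta$ and with $\sigma_\kappa:=(14\,\delta^{1/q}+G^{-1/q})\,\sigma$.
\end{proposition}

\begin{proof}
The geometric median satisfies $\|c-\bar v\|\le\frac{2}{G-B}\sum_{i\in\cG}\|v_i-\bar v\|$ \cite[Proposition~1]{bolatov2026}. Here $\frac2{G-B}\le\frac4G$, since $\delta\le1/3$.

Let $O$ be the set of good inputs that were replaced, and let $I$ be the set of Byzantine inputs that were kept. Then $|I|\le|O|\le\delta n$, and
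\[
v-\bar v=\frac1n\sum_{i\in I}(v_i-c)-\frac1n\sum_{i\in O}(v_i-c)+\frac Bn\,(c-\bar v).
\]
Every input in $I$ is at least as close to $c$ as every input in $O$. Therefore
\[
\|v-\bar v\|\le\frac2n\sum_{i\in O}\|v_i-c\|+\delta\|c-\bar v\|
\le\frac2n\sum_{i\in O}\|v_i-\bar v\|+\frac{12\,\delta}{G}\sum_{i\in\cG}\|v_i-\bar v\| .
\]
For all numbers $y_i\ge0$ and every $r\ge1$, H\"older's inequality gives
\[
\frac2n\sum_{i\in O}y_i+\frac{12\,\delta}G\sum_{i\in\cG}y_i\le14\,\delta^{1-1/r}\Big(\frac1G\sum_{i\in\cG}y_i^r\Big)^{1/r}.
\]
In the notation of the proof of Lemma~\ref{lem:est}, $\|v_i-\bar v\|\le\|u_i\|+\|e_i-\bar e\|$. Apply the last display to $\|u_i\|$ with $r=2$, and to $\|e_i-\bar e\|$ with $r=p$. By \eqref{eq:vbe} and Jensen's inequality,
\[
\EE\|v-\nabla f(X)\|\le14\sqrt\delta\,\zeta+\big(56\,\delta^{1/q}+2G^{-1/q}\big)\sigma b^{-1/q}.
\]
This implies \eqref{eq:aggerr} with the stated replacements.
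\end{proof}

\end{document}
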